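\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oblivious Outliers in System Identification:\\
the Order of the Error Exponent of $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $m$ impulse response coefficients by $\ell_1$
minimization from $n\ge m$ outputs, all but $r$ of which may be corrupted by
outliers chosen independently of the input. For an i.i.d.\ Gaussian input and
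$r\le n/2$, we prove that the worst-case failure probability lies between
$c\exp(-Cr^2/(nm))$ and $C\exp(-cr^2/(nm))$, with absolute constants.
Xu, Bai and Cho showed for fixed $m$ that any fraction $\beta<1$ of such
outliers is corrected with probability tending to one. Our bounds show that
their theorem extends to growing $m$ if and only if $m=o(n)$. For fixed $\beta$
and fixed confidence, $O(m)$ outputs suffice, with no logarithmic factor.
We also prove that, for $r\le n/128$, every input distribution has worst-case
failure probability at least $c(m/n)^{3/2}\exp(-Cr^2/(nm))$. In this range,
no input design removes the factor $m$ by which the exponent falls short of
that of an unstructured Gaussian matrix.
\end{abstract}

\section{Introduction}

Consider a finite impulse response system with parameter vector $\x\in\R^m$ and
input sequence $(h_t)$. Its first $n\ge m$ measured outputs are
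\begin{equation}\label{eq:model}
\y=H\x+\e+\w,\qquad H_{tj}=h_{t+j-m}\quad(1\le t\le n,\ 1\le j\le m),
\end{equation}
where $\e$ contains the outliers and $\w$ is observation noise. We estimate
$\x$ by solving
\begin{equation}\label{eq:l1}
\min_{\x'\in\R^m}\|\y-H\x'\|_1 .
\end{equation}
The outliers are \emph{oblivious}: their positions, signs and sizes are
arbitrary, but are fixed before the input is drawn. For a given input
distribution, $\w=0$ and $1\le r\le n$, put
\[
F(n,m,r)=\sup_{\e:\ \|\e\|_0\le n-r}
P\big(\x\text{ is not the unique solution of \eqref{eq:l1}}\big).
\]

Xu, Bai and Cho \cite[Theorem 2.7]{XBC} proved that
$F(n,m,\lceil(1-\beta)n\rceil)\to0$ for an i.i.d.\ Gaussian input, every
$\beta<1$ and every fixed $m$. Their proof sets a concentration bound with
exponent of order $n/m$ against a net of size exponential in $m$, so it stops
working when $m$ is of order $\sqrt n$. We ask how large $m$ can be, how small
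$r$ can be, how fast $F$ can decay, and whether a different input would help.

For matrices with independent Gaussian entries, these questions are well
understood. Error correction by $\ell_1$ minimization was analyzed in
\cite{CT,Donoho,DMT}. Oblivious outliers were studied in \cite{TJSO,DNS}, and
$n$ of order $m/(1-\beta)^2$ is known to suffice. The usual proofs rely on a
lower bound for $\|Hz\|$, restricted to the clean rows, that is uniform over the
unit sphere. For convolution-type matrices, the uniform estimates of
\cite{KMR,DMS,CN} carry logarithmic factors. Such factors are intrinsic to
near-isometry. The norm of a square random Toeplitz matrix contains one
\cite{Meckes}, and Cherapanamjeri and Nelson \cite{CN} show that their uniform
inequality for randomized Hadamard transforms needs one. Recently, Chen, Zhang,
Ji, Dong and Liu obtained guarantees at proportional dimension for some
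structured matrices, assuming a random support \cite{Chen1} or a random support
and random signs \cite{Chen2}. They also note in \cite{Chen1} that a fixed comb
defeats random Fourier sampling with constant probability. These guarantees do
not cover a fixed pattern such as a burst of sensor bias.

In this paper we determine the exponent of $F$ up to constants. For Gaussian
inputs and $r\le n/2$ it is $r^2/(nm)$, for all $n\ge m$. The main step is an
estimate with no logarithm, in which the uniform lower bound is replaced by
control of a single prescribed linear functional. We then show that, when
$r\le n/128$, no input has an exponent of larger order. To our knowledge,
neither the sufficiency of $O(m)$ outputs for a Toeplitz matrix nor the converse
for all inputs was known.

Section \ref{sec:outliers} treats Gaussian inputs without noise, and Section
\ref{sec:noise} adds noise. Section \ref{sec:all} proves the lower bound for
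arbitrary inputs, and Section \ref{sec:end} lists what remains open. The letters
$c,C$ denote positive absolute constants that may change from line to line.
Logarithms are natural, and $\log_+=\max(\log,0)$.

\section{With Only Outliers and a Gaussian Input}\label{sec:outliers}

Our first result is two-sided.

\begin{theorem}\label{thm:main}
Let the $h_t$ be i.i.d.\ $N(0,1)$. For all $1\le m\le n$ and $1\le r<n$, with
$k=n-r$,
\begin{equation}\label{eq:main}
\frac14\left(1-\Phi\Big(\frac{2\sqrt3\,r}{\sqrt{k\min(m,k)}}\Big)\right)
\le F(n,m,r)\le C\exp\Big(-\frac{cr^2}{nm}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function. In particular,
$F(n,m,r)\ge c\exp(-Cr^2/(nm))$ when $r\le n/2$.
\end{theorem}

\noindent\textbf{Remark}: For every fixed outlier fraction $\beta\in(0,1)$,
\eqref{eq:main} shows that $F\to0$ if and only if $m/n\to0$. For
$\beta\ge1/2$ and small $\delta$, the record length needed for $F\le\delta$ is
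of order $m\log(1/\delta)/(1-\beta)^2$.

\medskip
Let $S$ be the set of zeros of $\e$, and let $s=\operatorname{sign}(\e)$.
Taking directional derivatives in \eqref{eq:l1} gives the standard criterion
that $\x$ is the unique solution if and only if
\begin{equation}\label{eq:crit}
\ip{s}{Hz}<\|(Hz)_S\|_1\qquad\text{for all }z\ne0 .
\end{equation}
Thus $\|(Hz)_S\|_1$ has to dominate only one linear functional of $z$. A
blockwise Fourier transform will make the columns independent, which reduces the
problem to the following statement.

\begin{theorem}\label{thm:core}
There is an absolute integer $A\ge1$ with the following property. Let
$X_1,\dots,X_m$ be independent centered Gaussian real-linear maps
$\C\to\R^N$ such that $X_k\zeta\sim N(0,|\zeta|^2C_k)$ for $\zeta\in\C$.
Suppose that every $C_k$ has unit diagonal and that
$\sum_kC_k\preceq(N/A^2)I$. Write $X\zeta=\sum_kX_k\zeta_k$ for
$\zeta\in\C^m$. Then, for every fixed $v\in\C^m$,
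\[
\E\sup\Big\{\sum_k|v_k||\zeta_k|:\ \|X\zeta\|_1\le N\Big\}\le C\|v\|_2 .
\]
\end{theorem}

The strategy is to learn a near-maximizer $\zeta=\zeta(X)$ gradually and to
count the information that this reveals about $X$. Describing one coordinate
$\zeta_k$ is cheap, whereas pinning down the vector $X_k\zeta_k$ is expensive.
The difference has to be supplied by measurements of the output. We turn those
measurements into a bounded vector $u$ correlated with $X\zeta$, and the
constraint $\|X\zeta\|_1\le N$ limits this correlation.

Several ingredients are borrowed. The measurements are a discrete form of
stochastic localization \cite{Eldan,CE,EM}. Freezing the large coordinates of
$u$ is as in \cite{LM}. Summing mutual information over scales is in the spirit
of \cite{AAV}, and coordinates are also exposed in order of size in \cite{CN}.
We describe the construction and then analyze it in Lemmas
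\ref{lem:basic}--\ref{lem:gain}.

\medskip\noindent\textbf{The construction.}
Normalize $\|v\|_2=N$ and put $M=N/A$. Let $\zeta=\zeta(X)$ be a bounded
measurable function that satisfies $\|X\zeta\|_1\le N$ and vanishes when $X$ is
outside a bounded set. It suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_k|v_k||\zeta_k|\le CN
\end{equation}
for every such function. Indeed, one can maximize over increasing finite sets of
rational points, truncate $X$, and use monotone convergence.

We build a \emph{record}, which is a sequence of discrete symbols. The record
determines the following objects, which are updated as it grows.
\begin{itemize}
\item A vector $u\in\R^N$, initially $0$. We let $Q$ be the average over $t$ of
the largest value of $u_t^2$ seen so far.
\item A set $U$ of active rows, initially all rows. Row $t$ leaves $U$
permanently as soon as $|u_t|\ge32+Q/16$.
\item Weights $W_k$. The weight $W_k$ is the least power of $2$ that is at least
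$|v_k|^2$, at least $N^2/m$, and at least every value of $u^TC_ku$ seen so far.
\item An approximation $\tilde\zeta$ of $\zeta$, initially $0$. Each coordinate
is closed or open, and all are initially closed.
\end{itemize}
Choose a deterministic $\rho_0$ that exceeds all possible initial values of
$|\zeta_k|\sqrt{W_k}$, and let $\rho_j=2^{-j}\rho_0$. \emph{Rounding with mesh}
$\eta$ means rounding the real and imaginary parts toward zero to multiples of
$\eta$. Stage $j=0,1,\dots$ proceeds as follows.
\begin{enumerate}
\item[(a)] For each coordinate $k$ opened in an earlier stage, replace
$\tilde\zeta_k$ by the rounding of $\zeta_k$ with mesh $\rho_j/\sqrt{Mp_k}$, and
record it. The number $p_k$ is defined in (b).
\item[(b)] For each closed $k$ whose current pair $(W_k,\rho_j)$ has not been
tested, record whether $|\zeta_k|\sqrt{W_k}\ge\rho_j$. If so, open $k$, set
$p_k=\rho_j$, let $\tilde\zeta_k$ be the rounding of $\zeta_k$ with mesh
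$\sqrt{p_k/M}$, and record it.
\item[(c)] Let $\Lambda$ be the largest eigenvalue of the conditional covariance
of $(X\tilde\zeta)_U$ given the record. If $\Lambda\le\rho_j$, end the stage.
Otherwise take a corresponding unit eigenvector $d$, extended by zero outside
$U$, and put
\[
\xi=\ip{d}{X\tilde\zeta}-\E[\ip{d}{X\tilde\zeta}\mid\text{record}].
\]
Toss and record a coin $\varepsilon\in\{\pm1\}$ whose mean, given $X$ and the
record, is $\kappa\xi$. Replace $u$ by $u+\varepsilon\kappa\rho_jd$, update
$Q$, $U$ and the weights, and return to (b).
\end{enumerate}
The vectors $X\tilde\zeta$ are uniformly bounded. We can therefore fix
$\kappa>0$ so small that $|\kappa\xi|\le1$, that $\kappa\rho_0\le1$, and that
one toss at most doubles each weight. Given the record alone, each coin is fair,
so $u$ is a martingale.

The first test of each coordinate is negative. Hence, at the moment when $k$ is
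opened,
\begin{equation}\label{eq:open}
p_k\le|\zeta_k|\sqrt{W_k}\le2p_k .
\end{equation}
Put $f_k=M|\zeta_k|^2/p_k$. Sums involving $p_k$ run over the coordinates that
are eventually opened. Let $W_k^\infty$ and $U_\infty$ be the limiting weight
and active set. Let $D_j$ be the relative entropy of the conditional law of $X$,
given the record at the end of stage $j$, with respect to the law of $X$. Thus
$\E D_j$ is the mutual information between $X$ and that record. Define
\begin{align*}
G&=\E\sum_{\text{tosses}}\kappa^2\rho_j\Lambda,&
J&=\sum_j\rho_j\,\E D_j,\\
L&=\E\sum_kp_k(1+\log_+f_k),&
W&=\frac1M\,\E\sum_kW_k^\infty .
\end{align*}
In the next four lemmas, the constants do not depend on $A$, $\kappa$, $\rho_0$
or the function $\zeta$.

\begin{lemma}\label{lem:basic}
Each stage has a finite expected number of tosses, and $G,L,W$ are finite.
The vector $u$ converges in $L^2$ to a limit $u^\infty$, and
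\[
|U_\infty|\ge N/2,\qquad
\E\ip{u^\infty}{X\zeta}\le33N+G/4,\qquad
W\le4AN+8G/A .
\]
\end{lemma}

\begin{proof}
In stage $j$, the coordinate $\tilde\zeta_k$ changes at most once. Call the
change $\Delta_{kj}$, with $\Delta_{kj}=0$ if there is none. By \eqref{eq:open}
and the choice of meshes, $\|X_k\Delta_{kj}\|_2$ is at most a deterministic
multiple of $2^{-j/2}$. At any toss,
\[
\kappa\Lambda=\ip{d}{\E[\varepsilon X\tilde\zeta\mid\text{record}]}
\le\sum_{k,j}\big\|\E[\varepsilon X_k\Delta_{kj}\mid\text{record}]\big\|_2,
\]
because the record determines which changes have already been made. Since the
coins are conditionally fair, Bessel's inequality gives
\[
\E\sum_{\text{tosses}}\|\E[\varepsilon Y\mid\text{record}]\|_2^2\le\E\|Y\|_2^2
\]
for every square-integrable $Y$. By Minkowski's inequality,
$\E\sum_{\text{tosses}}\kappa^2\Lambda^2<\infty$. Every toss has
$\Lambda>\rho_j$. So each stage has finite expected length and $G<\infty$, and
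the expected quadratic variation of $u$ is
$\E\sum_{\text{tosses}}\kappa^2\rho_j^2\le G$. Also $L<\infty$, since
$p_k\le\rho_0$ and $\zeta$ is bounded.

Doob's inequality now gives $\E\sup Q\le4G/N$ and
$\E\sum_k\sup u^TC_ku\le4NG/A^2$. The second bound yields the estimate for $W$.
The freezing rule gives $\|u^\infty\|_\infty\le33+\sup Q/16$. Together with
$\|X\zeta\|_1\le N$, this yields the estimate for $\E\ip{u^\infty}{X\zeta}$.

Finally, list the removed rows in order of removal. Let $q_l$ be the sum of
$u_t^2/N$ over the first $l$ of them, with $q_0=0$. When the $l$th row is
removed we have $Q\ge q_l$, so $N(q_l-q_{l-1})\ge(32+q_l/16)^2$. Therefore
\[
\frac1N\le\int_{q_{l-1}}^{q_l}\frac{dq}{(32+q/16)^2}.
\]
The integral over $(0,\infty)$ equals $1/2$, so at most $N/2$ rows are removed.
\end{proof}

\begin{lemma}\label{lem:upper}
$J\le2G+C(L+W)$.
\end{lemma}

\begin{proof}
Apply the chain rule for mutual information to the record. A coin contributes
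at most $\kappa^2\Lambda$, because its conditional relative entropy from a fair
coin is at most $\kappa^2\xi^2$. Any other symbol contributes at most the
expectation of its \emph{cost} $\log(1/q)$, where $q$ is its probability under a
distribution that we may choose from the preceding record. Since
$\sum_{j'\ge j}\rho_{j'}=2\rho_j$, it remains to bound the costs in stage $j$
weighted by $\rho_j$.

For a test in (b), put $a=W_k/(M\rho_j)$ and give the answer ``yes'' probability
$\frac12\min(1,a^2)$. The weighted cost of a ``no'' is at most
\[
\rho_j\min(1,a^2)\le\frac{W_k^\infty}{M}\min(a,1/a).
\]
The number $a$ at least doubles between successive tests of $k$. So these costs
sum to at most $4W_k^\infty/M$.

At a ``yes'', \eqref{eq:open} gives $1/a\le f_k$, so the cost is at most
$\log2+2\log_+f_k$. The first rounded value is specified by a point
$b\in\mathbb Z^2$ with $|b|^2\le f_k$. Under probabilities proportional to
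$(1+|b|^2)^{-2}$, it costs at most $C(1+\log_+f_k)$. Both costs have weight
$p_k$. Each later refinement halves the mesh and has at most nine outcomes. The
weights of these refinements sum to $p_k$. Adding over $k$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
$L\le C(J/A+W)$.
\end{lemma}

\begin{proof}
Fix the record at the end of stage $j$, and with it $\tilde\zeta$ and $U$.
Under the unconditional law of $X$, the vector $(X\tilde\zeta)_U$ is Gaussian
with covariance
\[
\Sigma_j=\Big(\sum_k|\tilde\zeta_k|^2C_k\Big)_{U\times U}.
\]
Its coordinates in an eigenbasis are independent, with variances $\lambda_i$.
Given the record, each of them has variance at most $\rho_j$.

By the Gaussian maximum entropy property, a law of variance at most $\rho$ has
relative entropy at least $\frac12(\log(\lambda/\rho)-1)$ from $N(0,\lambda)$.
Data processing and superadditivity with respect to a product measure then give
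\begin{equation}\label{eq:Dj}
D_j\ge\frac12\sum_i\log_+\frac{\lambda_i}{3\rho_j}
=\frac12\int_3^\infty\nu_j(a)\frac{da}{a},\qquad
\nu_j(a)=\#\{i:\lambda_i\ge a\rho_j\}.
\end{equation}

Now fix a complete outcome of the construction and a number $a\ge3$. Put
\[
T=\sum_{k:\,f_k\ge4a}\frac{p_k}{M}\,(C_k)_{U_\infty\times U_\infty}.
\]
Once a coordinate in this sum is open, it satisfies
$|\tilde\zeta_k|\ge|\zeta_k|(1-\sqrt{2/f_k})\ge|\zeta_k|/2$, and hence
$|\tilde\zeta_k|^2\ge ap_k/M$. So the terms opened by the end of stage $j$ sum
to at most $(\Sigma_j)_{U_\infty\times U_\infty}/a$. The other terms sum to at
most $\rho_jI$, because $\sum_kC_k\preceq MI$. By Weyl's inequality and
interlacing, $\nu_j(a)$ is at least the number of eigenvalues of $T$ that are at
least $2\rho_j$.

Every eigenvalue $\lambda$ of $T$ lies in $[0,\rho_0]$, so
$\sum_{j:\,2\rho_j\le\lambda}\rho_j\ge\lambda/2$. Since the $C_k$ have unit
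diagonal and $|U_\infty|\ge N/2$,
\[
\sum_j\rho_j\nu_j(a)\ge\frac12\operatorname{tr}T
\ge\frac A4\sum_{k:\,f_k\ge4a}p_k .
\]
Inserting this in \eqref{eq:Dj} gives
\[
J\ge\frac A8\,\E\sum_kp_k\log_+(f_k/12).
\]
This bounds the terms of $L$ with $f_k>36$ by $CJ/A$. For the other terms,
\eqref{eq:open} gives $p_k\le f_kW_k^\infty/M\le36W_k^\infty/M$.
\end{proof}

\begin{lemma}\label{lem:gain}
$G\le66N+C(L+W)$.
\end{lemma}

\begin{proof}
At a toss, the inner product of the increment of $u$ with the current
$X\tilde\zeta$ has conditional mean $\kappa^2\rho_j\Lambda$. Every nonzero
coordinate is eventually opened, so $X\tilde\zeta\to X\zeta$ boundedly. Sum by
parts over finitely many stages, and pass to the limit using Lemma
\ref{lem:basic}. This gives
\[
G=\E\ip{u^\infty}{X\zeta}-\sum_j\E Z_j,\qquad
Z_j=\sum_k\ip{u^{kj}}{X_k\Delta_{kj}},
\]
where $u^{kj}$ is the value of $u$ when the change $\Delta_{kj}$ is made.

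Given the record at the end of stage $j$, the quantity $Z_j$ is a fixed linear
functional of $X$. The $X_k$ are independent, so under the unconditional law
this functional is a centered Gaussian of variance
\[
\sigma_j^2=\sum_k|\Delta_{kj}|^2(u^{kj})^TC_ku^{kj}.
\]
The Donsker--Varadhan variational inequality gives
\[
|\E[Z_j\mid\text{record}]|\le\sigma_j\sqrt{2D_j}
\le\rho_jD_j/8+4\sigma_j^2/\rho_j .
\]
By \eqref{eq:open}, the opening of $k$ contributes at most $4p_k$ to
$\sum_j\sigma_j^2/\rho_j$. A refinement has
$|\Delta_{kj}|^2\le2\rho_j^2/(Mp_k)$, so all refinements of $k$ together
contribute at most $2W_k^\infty/M$. With Lemma \ref{lem:basic} we obtain
\[
G\le33N+G/4+J/8+16(L+W).
\]
Substituting the bound of Lemma \ref{lem:upper} finishes the proof.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:core})]
The four lemmas give
\[
L+W\le\frac CA(G+L+W)+CAN\le\frac{C_1}{A}(L+W)+C_1AN,
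\]
where $C_1$ does not depend on $A$. Fix an integer $A\ge2C_1$. Since $L+W$ is
finite, it follows that $L\le2C_1AN$. By \eqref{eq:open},
$|v_k||\zeta_k|\le2p_k$, and \eqref{eq:goal} follows.
\end{proof}

We now return to the Gaussian Toeplitz matrix. For $v\in\R^m$ and a set $T$ of
rows, let $R(v,T)$ be the least $R$ such that
$|\ip vz|\le R\|(Hz)_T\|_1$ for all $z\in\R^m$.

\begin{lemma}\label{lem:toep}
Fix $v$ and a nonempty $T$. If $|T|\ge2A^2m$, then
$\E R(v,T)\le C\|v\|_2/|T|$, and $z\mapsto(Hz)_T$ is almost surely injective.
For every $T$,
\[
P\big(R(v,T)>C\|v\|_2/|T|\big)\le C\exp(-c|T|/m).
\]
\end{lemma}

\begin{proof}
Extend $(h_t)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. Divide the rows
into blocks $\{bm+1,\dots,bm+m\}$. Keep the rows of $T$ in the even blocks or
those in the odd blocks, whichever are more numerous. Their number $N$ is at
least $|T|/2\ge A^2m$. Block $b$ uses only the inputs in the window
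$\{bm-m+1,\dots,bm+m\}$, and the windows of the kept blocks are disjoint.

Let $\omega_k=\pi(2k-1)/(2m)$ for $1\le k\le m$. Then
$\sum_k\cos(\omega_ka)=0$ for integers $0<|a|<2m$. So the functions
$\cos(\omega_kt)/\sqrt m$ and $\sin(\omega_kt)/\sqrt m$ form an orthonormal
basis on each window. On the window of block $b$ we may therefore write
\[
h_t=m^{-1/2}\sum_k\operatorname{Re}(\gamma_{bk}e^{\ii\omega_kt}),
\]
where the real and imaginary parts of all the $\gamma_{bk}$ are i.i.d.\
$N(0,1)$. For a row $t$ in block $b$,
\[
(Hz)_t=\sum_k\operatorname{Re}(\zeta_k\gamma_{bk}e^{\ii\omega_kt}),\qquad
\zeta_k=m^{-1/2}\sum_jz_je^{\ii\omega_k(j-m)} .
\]
The map $z\mapsto\zeta$ is a real-linear isometry. The covariance $C_k$ has
entry $\cos(\omega_k(t-t'))$ when $t,t'$ are in the same block, and $0$
otherwise. It has unit diagonal, and $\sum_kC_k=mI$. Theorem \ref{thm:core},
applied to the image of $v$ under the isometry, gives the bound on $\E R(v,T)$.
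Injectivity follows by letting $v$ run through a basis.

For the tail bound, split $T$ in increasing order into
$q=\lfloor|T|/((2A^2+1)m)\rfloor$ runs of length $(2A^2+1)m$, ignoring any
remainder. We may assume $q\ge1$. Discard the last $m$ rows of each run. The
resulting sets $T_i$ use disjoint inputs. By Markov's inequality, each satisfies
$R(v,T_i)\le C\|v\|_2/m$ with probability at least $3/4$. By Hoeffding's
inequality, at least $q/2$ of them do so, except with probability $e^{-q/8}$.
Adding the corresponding inequalities gives $R(v,T)\le C\|v\|_2/(qm)$.
\end{proof}

\begin{lemma}\label{lem:margin}
Fix $s\in[-1,1]^n$ and a set $S$ of $r$ rows. With probability at least
$1-C\exp(-cr^2/(nm))$, the map $z\mapsto(Hz)_S$ is injective and
\[
|\ip{s}{Hz}|\le\tfrac12\|(Hz)_S\|_1\qquad\text{for all }z\in\R^m .
\]
\end{lemma}

\begin{proof}
We may assume that $r/\sqrt{nm}$, and hence $r/m$, exceeds a large constant.
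Injectivity then follows from Lemma \ref{lem:toep}. Let $S_1$ and $S_2$ be the
first and the last $\lfloor r/3\rfloor$ elements of $S$, and let
$t_0=\max S_1$. The rows in $S_1$ use only inputs up to time $t_0$, and those in
$S_2$ use only later inputs.

Write $H^Ts=v^1+v^2$, where $v^1$ collects the terms with inputs after $t_0$ and
$v^2$ collects the others. Then $v^a$ is independent of the rows in $S_a$, for
$a=1,2$. Conditioning on $v^a$ and applying Lemma \ref{lem:toep} gives
$R(v^a,S_a)\le C\|v^a\|_2/r$, except with probability $Ce^{-cr/m}$.

Each $v^a$ is a centered Gaussian vector with $\E\|v^a\|_2^2\le nm$. By
Gaussian concentration, $C\|v^a\|_2/r\le1/2$ except with probability
$C\exp(-cr^2/(nm))$. We add the two resulting inequalities and use
$r/m\ge r^2/(nm)$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:main})]
The upper bound follows from \eqref{eq:crit} and Lemma \ref{lem:margin}.

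For the lower bound we may assume $m\le k$, since a violation of
\eqref{eq:crit} for the first $\min(m,k)$ columns is also one for $H$. Let $\e$
equal $1$ on the first $k$ rows and $0$ on the set $S$ of remaining rows. Take
$z=m^{-1/2}(1,\dots,1)^T$. The first $k$ inputs $h_{2-m},\dots,h_{k+1-m}$ do
not occur in the rows of $S$. Their contribution to $\ip{s}{Hz}$ is a centered
Gaussian of variance
\[
\frac1m\sum_{l=1}^k\min(l,m)^2\ge\frac{km}{3}.
\]
By Markov's inequality and symmetry, with probability at least $1/4$ the other
inputs give both $\|(Hz)_S\|_1\le2r$ and a nonnegative contribution to
$\ip{s}{Hz}$. If, independently, the first contribution exceeds $2r$, then
\eqref{eq:crit} fails.
\end{proof}

\section{With Outliers and Observation Noises Together}\label{sec:noise}

The margin in Lemma \ref{lem:margin} gives stability for every prescribed
linear functional of the parameters. Examples are a single coefficient and the
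response to a given test signal.

\begin{theorem}\label{thm:noise}
Let the input be i.i.d.\ $N(0,1)$. Let $\e+\w$ be independent of the input and
have at least $r$ entries of magnitude at most $\tau$. For each fixed
$v\in\R^m$, with probability at least $1-C\exp(-cr^2/(nm))$, every solution
$\hat\x$ of \eqref{eq:l1} satisfies
$|\ip{v}{\hat\x-\x}|\le C\tau\|v\|_2$.
\end{theorem}

The noise condition of \cite[Theorem 3.1]{XBC} supplies $r=\alpha(\tau)n$, with
$\alpha(\tau)>0$, for every $\tau>0$. Under that condition, every prescribed
unit functional is therefore estimated consistently whenever $m=o(n)$. We make
no claim about the Euclidean error in this range.

\begin{proof}[Proof (of Theorem \ref{thm:noise})]
Condition on $l=\e+\w$. Let $S$ index $r$ entries of magnitude at most $\tau$.
Let $s=\operatorname{sign}(l)$ outside $S$ and $s=0$ on $S$. For
$z=\hat\x-\x$,
\[
0\ge\|l-Hz\|_1-\|l\|_1\ge\|(Hz)_S\|_1-\ip{s}{Hz}-2r\tau .
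\]
Lemma \ref{lem:margin} gives $\|(Hz)_S\|_1\le4r\tau$. Now apply Lemma
\ref{lem:toep} to $v$ and $S$.
\end{proof}

\section{Extension of the Lower Bound to Arbitrary Inputs}\label{sec:all}

The outlier vector used for Theorem \ref{thm:main} exploits the fluctuation of
the input mean, which a designer could remove. The next theorem shows that the
obstruction comes from the Toeplitz structure itself. It covers binary
sequences, multisines and all other deterministic or random inputs.

\begin{theorem}\label{thm:all}
For every distribution of the input sequence, all $1\le m\le n$ and all
$1\le r\le n/128$,
\[
F(n,m,r)\ge c\Big(\frac mn\Big)^{3/2}\exp\Big(-\frac{Cr^2}{nm}\Big).
\]
\end{theorem}

\noindent\textbf{Remark}: Fix $m$ and $\beta\in(127/128,1)$, and let
$n\to\infty$. By Theorems \ref{thm:main} and \ref{thm:all}, the best exponential
rate of decay of $F$ over all inputs is of order $(1-\beta)^2/m$. For a matrix
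with independent Gaussian entries the rate is at least $c(1-\beta)^2$. Indeed,
there $H^Ts\sim N(0,\|s\|_2^2I)$, and $\|(Hz)_S\|_1\ge cr\|z\|_2$ for all $z$
except with probability $e^{-cr}$ once $r\ge Cm$. Some restriction on $r$ is
necessary in Theorem \ref{thm:all}, since \cite[Theorem 2.1]{XBC} provides
inputs with $F=0$ when $\beta$ is small.

\medskip
We first show that the range of every Toeplitz matrix contains, at many
frequencies, a sinusoid with a slowly varying envelope. An oblivious adversary
then has to guess only a frequency, a phase and $O(n/m)$ signs. The lemma below
uses the low displacement rank of Toeplitz matrices \cite{KKM} and a
maximization of Peetre's type \cite{Peetre}. Frequencies lie in
$\R/2\pi\mathbb Z$, and $|\theta|$ denotes the distance from $\theta$ to $0$.

\begin{lemma}\label{lem:narrow}
There are a partition of $\{1,\dots,n\}$ into at most $Cn/m$ intervals, called
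blocks, and a union $I$ of blocks with $|I|\ge n/2$, both depending only on $n$
and $m$, with the following property. For every Toeplitz $H$ of rank $m$ there
is a set $\Omega$ of frequencies, of measure at least $c(m/n)^{3/2}$, such thatfor each $\omega\in\Omega$ some $g\in H\C^m$ satisfies
\begin{equation}\label{eq:narrow}
\sum_{\text{blocks }b\subseteq I}\Big|\sum_{t\in b}e^{-\ii\omega t}g_t\Big|
\ge\tfrac12\|g_I\|_1>0 .
\end{equation}
\end{lemma}

\begin{proof}
If $m$ is below any given absolute constant, take blocks of length one and
$I=\{1,\dots,n\}$. So assume that $m$ is large. Put
$\ell=2\lfloor m/8000\rfloor$ and $I=\{1,\dots,n-\ell\}$. Cut $I$ into at most
$Cn/m$ blocks of length at most $c_0\ell$, where $c_0$ is a small absolute
constant. The last $\ell$ rows form one more block.

\emph{Approximate eigenvectors.} Let $Z$ be the cyclic shift on $\C^n$, given by
$(Zg)_t=g_{t+1}$. Let $V$ be the complex span of the first
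$m'=\lceil m/2\rceil$ columns of $H$. Except in the last entry, $Z$ maps each
column to the next one. Hence $Z$ maps a subspace of $V$ of codimension at most
$2$ into $V$. Extend this restriction to a unitary map $Z_0$ of $V$, with
orthonormal eigenvectors $g^k$ and eigenvalues $e^{\ii\theta_k}$. On $V$, the
operator $Z^a-Z_0^a$ has rank at most $2a$ and norm at most $2$. Thus
\begin{equation}\label{eq:disp}
\sum_k\|Z^ag^k-e^{\ii a\theta_k}g^k\|_2^2\le8a\qquad(a\ge0).
\end{equation}

Fix a smooth $\varphi_0\ge0$, supported in $(0,1)$, with
$\sum_{q\in\mathbb Z}\varphi_0(\cdot+q/2)=1$. Put
$\varphi(a)=(2/\ell)\varphi_0(a/\ell)$ for $a\in\mathbb Z$. Then
$\sum_a\varphi(a)=1$ and $\|\varphi\|_2^2\le2/\ell$. Summation by parts shows
that $\hat\varphi(\theta)=\sum_a\varphi(a)e^{\ii a\theta}$ satisfies
$|\hat\varphi(\theta)|\le C(1+\ell|\theta|)^{-4}$. Define
\[
Y^k_\omega=\sum_a\varphi(a)e^{-\ii\omega a}Z^ag^k .
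\]
Since $m'+\ell\le m$, this vector agrees on $I$ with a vector of $H\C^m$.

Let $E$ consist of the first $\ell$ and the last $\ell$ rows. By
\eqref{eq:disp}, Jensen's inequality and orthonormality,
\[
\sum_k\big(\|Y^k_{\theta_k}-g^k\|_2^2+\|g^k_E\|_2^2\big)\le10\ell .
\]
So at least $m/4$ indices $k$ are \emph{good}, meaning that both norms are at
most $1/10$.

\emph{Choice of a frequency.} Fix a good $k$ and drop the superscript. We have
$\|Y_{\theta_k}\|_2\ge9/10$ and $\|Y_{\theta_k}\|_\infty\le\sqrt{2/\ell}$, so
$\|Y_{\theta_k}\|_1\ge\sqrt\ell/2$. Let $\theta_k^*$ be a frequency that
maximizes $\|Y_\omega\|_1/(1+\ell|\omega-\theta_k|)$, and put
$Y=Y_{\theta_k^*}$. As $\|Y\|_1\le\sqrt n$, we obtain
\begin{equation}\label{eq:peetre}
\|Y\|_1\ge\frac{\sqrt\ell}{2},\qquad
1+\ell|\theta_k^*-\theta_k|\le2\sqrt{\frac n\ell},\qquad
\|Y_{\theta_k^*+\theta}\|_1\le(1+\ell|\theta|)\|Y\|_1 .
\end{equation}

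The sequence $\psi(a)=\varphi(a-1)-\varphi(a)$ is supported in $[0,\ell]$, where
$\frac\ell2\sum_{q=-1}^1\varphi(a-q\ell/2)=1$. Fourier inversion therefore
gives
\[
\psi(a)=\sum_{q=-1}^1\varphi(a-q\ell/2)\int\chi(\theta)e^{-\ii a\theta}d\theta,
\qquad
\chi(\theta)=\frac{\ell}{4\pi}(e^{\ii\theta}-1)\hat\varphi(\theta).
\]
Since $e^{-\ii\omega}ZY_\omega-Y_\omega=\sum_a\psi(a)e^{-\ii\omega a}Z^ag$, it
follows that
\[
\|e^{-\ii\omega}ZY_\omega-Y_\omega\|_1
\le3\int|\chi(\theta)|\,\|Y_{\omega+\theta}\|_1\,d\theta .
\]
Apply this at $\theta_k^*$, using $|\chi(\theta)|\le C(1+\ell|\theta|)^{-3}$
and \eqref{eq:peetre}. By the triangle inequality,
\begin{equation}\label{eq:tv}
\|e^{-\ii\omega}ZY-Y\|_1\le\frac C\ell\|Y\|_1
\qquad\text{whenever }|\omega-\theta_k^*|\le1/\ell .
\end{equation}

The $\ell_1$ norm of $Y$ outside $I$ is at most
$\sqrt\ell\,\|g_E\|_2\le\|Y\|_1/5$. For any sequence on a block $b$, the sum of
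the moduli exceeds the modulus of the sum by at most $|b|$ times the variation
on $b$. We apply this to $e^{-\ii\omega t}Y_t$. For $\omega$ as in
\eqref{eq:tv} and small $c_0$,
\[
\sum_{b\subseteq I}\Big|\sum_{t\in b}e^{-\ii\omega t}Y_t\Big|
\ge\|Y_I\|_1-Cc_0\|Y\|_1\ge\tfrac12\|Y_I\|_1>0 .
\]
So we may take $\Omega$ to be the union, over good $k$, of the arcs
$|\omega-\theta_k^*|\le1/\ell$.

\emph{The measure of $\Omega$.} Suppose that $\omega$ lies in the arc of a good
$k$. We have $|\hat\varphi(\theta)|\le1/2$ for $|\theta|\ge C/\ell$, and
$\|Y^k_{\theta_k}-g^k\|_2\le1/10$. Hence the part of $g^k$ on Fourier
frequencies farther than $C/\ell$ from $\theta_k$ has norm at most $1/5$. By
\eqref{eq:peetre}, at least half of the energy of $g^k$ then lies on the Fourier
frequencies within $C\sqrt{n/\ell}/\ell$ of $\omega$. These span a space of
dimension at most $C(n/\ell)^{3/2}$. The $g^k$ are orthonormal, so $\omega$ lies
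in at most $C(n/m)^{3/2}$ arcs. The total length of the arcs is at least
$m/(2\ell)\ge1$, which proves the claim.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:all})]
We draw $\e$ from a distribution that depends only on $n,m,r$, and we bound the
failure probability from below for each fixed $H$. Fubini's theorem then gives a
deterministic $\e$ for any input distribution. We may assume that $H$ has rank
$m$, as otherwise the solution is never unique.

Draw the following independently: a uniform frequency $\omega$, a uniform phase
$\theta$, a uniform sign $\varepsilon_b$ for each block of Lemma
\ref{lem:narrow}, and a uniform $r$-subset $S$ of $I$. Put
$\sigma_t=\operatorname{sign}\cos(\omega t+\theta)$. For $t$ in block $b$, let
$\e_t=\varepsilon_b\sigma_t$ if $t\notin S$, and $\e_t=0$ if $t\in S$. Thus the
outliers form a square wave with occasional reversals of polarity.

With probability at least $c(m/n)^{3/2}$ we have $\omega\in\Omega$. Fix such an
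$\omega$ and a vector $g$ satisfying \eqref{eq:narrow}, scaled so that
$\|g_I\|_1=1$. Since $\E_\theta[\sigma_te^{\ii\theta}]=(2/\pi)e^{-\ii\omega t}$,
the quantity $\sum_{b\subseteq I}|\sum_{t\in b}\sigma_tg_t|$ has mean at least
$1/\pi$. It is at most $1$, so it is at least $1/4$ with probability at least
$1/12$. In that case either the real or the imaginary part of $g$, which we
write as $Hz$ with $z\in\R^m$, satisfies
\[
\|(Hz)_I\|_1\le1,\qquad\sum_b|a_b|\ge\frac18,\qquad\text{where }
a_b=\sum_{t\in b}\sigma_t(Hz)_t .
\]

Next we use the grouping argument of \cite{MS}. Let
$q=\lfloor(n/(128r))^2\rfloor\ge1$, and divide all the blocks into at most
$1+Cr^2/(nm)$ groups of size at most $q$. By the Paley--Zygmund inequality, the
sum of $\varepsilon_ba_b$ over a group is at least half its standard deviation
with probability at least $3/32$. This happens in all groups with probability at
least $c\exp(-Cr^2/(nm))$. The Cauchy--Schwarz inequality then gives
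\[
\sum_b\varepsilon_ba_b\ge\frac{1}{2\sqrt q}\sum_b|a_b|\ge\frac{8r}{n}.
\]
Finally, $\|(Hz)_S\|_1\le4r/n$ with probability at least $1/2$, by Markov's
inequality. When all these events occur, $z\ne0$ and
\[
\ip{\operatorname{sign}(\e)}{Hz}\ge\frac{8r}{n}-\|(Hz)_S\|_1\ge\|(Hz)_S\|_1 ,
\]
so \eqref{eq:crit} fails.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

With a Gaussian input, $\ell_1$ minimization corrects a fixed fraction
$\beta\in(0,1)$ of oblivious outliers with probability tending to one exactly
when $m=o(n)$. For $r\le n/2$, the error exponent is of order $r^2/(nm)$. For
$r\le n/128$, no other input improves it beyond constants and the prefactor
$(m/n)^{3/2}$.

Three questions remain. We do not know whether that prefactor is needed. Our
upper bound uses the independence of Gaussian Fourier coefficients, and we have
not proved it for Bernoulli inputs. We also leave open whether the consistency
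in Section \ref{sec:noise} holds in the Euclidean norm throughout the range
$m=o(n)$.

\end{document}
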